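# A short convergence proof for the second-order landing method on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order landing (SOL) method of Xiong, Gao, and Absil minimizes a function on the Stiefel manifold without retractions and converges locally at a quadratic rate. The known proof treats the update as an approximate Newton step for the landing field and estimates the error in the Jacobian. We show that the update is an exact Newton step for a different system, so that there is no such error to estimate. The system is obtained by (i) writing the constraint as $I_p-(X^\top X)^{-1}=0$ and (ii) freezing one factor of the Riemannian gradient at the current iterate. Quadratic convergence then follows from an injectivity check and Taylor's formula, at every nondegenerate stationary point. The same estimate covers the variant with the full Riemannian Hessian and the inexact versions of both methods.

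**Key words.** Landing method, Newton–Schulz iteration, Stiefel manifold, Newton's method, quadratic convergence

## 1. Introduction

We are concerned with the problem

$$
\min\ f(X)\quad\text{s.t.}\quad X\in \mathrm{St}(p,n):=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\},
\tag{1.1}
$$

with $p\le n$ and $f$ of class $C^2$. Xiong, Gao, and Absil [10] recently introduced the second-order landing (SOL) method for (1.1). Their main theorem [10, Thm. 5.10] states that SOL converges quadratically near a nondegenerate local minimizer. This paper gives a simpler proof of that theorem.

### 1.1. Related work and motivation

Landing methods originate with Ablin and Peyré [1] and were carried over to the Stiefel manifold in [6, 2]. Each step adds a tangent component, which lowers the objective, to a normal component, which restores feasibility. Goyens and Feppon [8] obtained a quadratic rate by pairing the Riemannian Newton step with a specially designed normal step, which essentially recovers sequential quadratic programming. SOL instead keeps the inexpensive Newton–Schulz normal step and corrects the tangent equation. Newton–Schulz steps also appear in linearly convergent first-order methods; see, e.g., [9].

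To our knowledge, the only convergence proof for SOL is the original one. It compares SOL with Newton's method for the first-order landing field

$$
\Lambda_1(X)=2\,\mathrm{skew}(\nabla f(X)X^\top)X+\lambda X(X^\top X-I_p),\qquad\lambda>0 .
$$

The Jacobian of $\Lambda_1$ is split into four tangent and normal blocks, shown to be block triangular at the solution, and shown to be Lipschitz continuous [10, Prop. 5.5, Cor. 5.6, Lem. 5.7]. Since SOL does not use this Jacobian, a second block operator is introduced and its distance to the Jacobian is bounded [10, Def. 5.8, Prop. 5.9]. A perturbed Newton argument then concludes. This raises the question of whether some other system is linearized exactly by SOL.

### 1.2. Contributions

We show that the SOL update at $X$ is exactly the Newton step, taken at $Y=X$, for the system

$$
2\,\mathrm{skew}(\nabla f(Y)Y^\top)\,X=0,\qquad I_p-(Y^\top Y)^{-1}=0
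\tag{1.2}
$$

in the unknown $Y$. The system changes with $X$, but a stationary point of (1.1) solves it for every $X$. Hence the usual one-step estimate for Newton's method applies directly. The block decomposition, the approximate Jacobian, its error bound, and the parameter $\lambda$ are no longer needed.

No result of [10] is used in the proof, and the Riemannian Hessian only has to be nonsingular at the solution. The same estimate gives the inexact result [10, Cor. 5.12] and the quadratic convergence of the variant SOL-sym, which is sketched in [10, Rem. 5.11].

Several ingredients are classical. The scalar Newton–Schulz map $x\mapsto x(3-x^2)/2$ is well known to be Newton's iteration for $1-x^{-2}=0$, and Lemma 3.1 is a matrix form of this fact. The closest precedent for our argument is due to Goodman [7], who applied Newton's method to the reduced gradient and the constraints, with a tangent basis that may change at each iteration. Injectivity of the derivative is the standard hypothesis for Newton's method on overdetermined systems [4], and residuals are handled as in inexact Newton methods [5]. Our contribution is the identification of SOL with (1.2) and the resulting proof.

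### 1.3. Notation

We write $\mathrm{sym}(A)=\frac12(A+A^\top)$, $\mathrm{skew}(A)=\frac12(A-A^\top)$, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. Matrices and pairs of matrices carry the Frobenius norm $\|\cdot\|_{\mathrm F}$, and linear operators carry the induced norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, and $B_\delta(X)$ is the open ball of radius $\delta$ about $X$. The symbols $\mathrm D$, $\nabla$, and $\nabla^2$ stand for the Fréchet derivative, the Euclidean gradient, and the Euclidean Hessian. For $X$ in the set $\mathbb R_*^{n\times p}$ of matrices of full column rank, we put $Q_X:=(X^\top X)^{-1}$.

### 1.4. Organization

Section 2 recalls the method, and section 3 identifies its update as a Newton step. Convergence is proved in section 4, and section 5 concludes.

## 2. The second-order landing method

This section fixes the setting of [10]. Each $X\in\mathbb R^{n\times p}_*$ lies on the layered manifold $\{Y\mid Y^\top Y=X^\top X\}$, whose tangent space at $X$ is

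$$
\mathrm T_X:=\{V\in\mathbb R^{n\times p}\mid X^\top V+V^\top X=0\}.
$$

Note that $WX\in\mathrm T_X$ whenever $W$ is skew-symmetric. Put $\Omega(X):=\mathrm{skew}(\nabla f(X)X^\top)$, so that

$$
\mathrm D\Omega(X)[V]=\mathrm{skew}\big(\nabla^2f(X)[V]X^\top+\nabla f(X)V^\top\big).
\tag{2.1}
$$

The unit-step SOL iteration is

$$
X_{k+1}=X_k+T(X_k)+N(X_k),\qquad N(X):=-\tfrac12X(X^\top X-I_p),
\tag{2.2}
$$

where $T(X)\in \mathrm T_X$ solves

$$
\mathcal A_{\mathrm T}(X)[T]=b(X):=-\operatorname{grad}f(X)-\mathcal A_{\mathrm N}(X)[N(X)].
\tag{2.3}
$$

Here $\operatorname{grad}f(X)=2\Omega(X)X$. The operators $\mathcal A_{\mathrm T}(X)$ and $\mathcal A_{\mathrm N}(X)$ are both given by $V\mapsto2\,\mathrm D\Omega(X)[V]X$, applied to tangent and normal vectors, respectively. In particular, $\mathcal A_{\mathrm T}(X)$ maps $\mathrm T_X$ into itself and $b(X)\in\mathrm T_X$.

For a fixed $\varepsilon\in(0,1)$, the safe region is $\mathrm{St}(p,n)^\varepsilon:=\{X\mid\|X^\top X-I_p\|_{\mathrm F}\le\varepsilon\}$. It is a neighborhood of $\mathrm{St}(p,n)$ on which the eigenvalues of $X^\top X$ lie in $[1-\varepsilon,1+\varepsilon]$. The algorithm of [10] shortens the step (2.2) only if it would leave this region.

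Riemannian gradients and Hessians are taken on the layered manifolds, with the metric

$$
g_X(U,V):=\langle U,(I_n-\tfrac12XQ_XX^\top)VQ_X\rangle .
$$

The above expression for the gradient is due to [6]. To check it, note that $2\Omega(X)X\in\mathrm T_X$ and that, for $U\in \mathrm T_X$,

$$
g_X(U,2\Omega(X)X)=\big\langle U,\nabla f(X)-X\,\mathrm{sym}(Q_XX^\top\nabla f(X))\big\rangle=\langle U,\nabla f(X)\rangle .
$$

The Hessian is the tangent projection of the ambient covariant derivative of the gradient [3, Prop. 5.3.2, Def. 5.5.1]. The product rule applied to $2\Omega(X)X$ therefore gives, for $V\in\mathrm T_X$,

$$
\operatorname{Hess}f(X)[V]=\mathcal A_{\mathrm T}(X)[V]+\Pi_X\big(2\Omega(X)V+\Gamma_X(V,2\Omega(X)X)\big),
\tag{2.4}
$$

where $\Pi_X$ is the $g$-orthogonal projection onto $\mathrm T_X$ and $\Gamma_X$ is the bilinear Christoffel map of $g$. Both depend smoothly on $X$, and their explicit expressions will not be needed.

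Finally, let $X_\star\in\mathrm{St}(p,n)$ be stationary, i.e., $\operatorname{grad}f(X_\star)=0$. The identity $\|\Omega(X)\|_{\mathrm F}^2=\langle\Omega(X)X,\nabla f(X)\rangle$ and (2.4) yield two facts that also appear in [10]:

$$
\Omega(X_\star)=0,\qquad \operatorname{Hess}f(X_\star)=\mathcal A_{\mathrm T}(X_\star).
\tag{2.5}
$$

## 3. The landing update as a Newton step

We now match the two components of the update with the two equations in (1.2).

### 3.1. The normal component

Describe the Stiefel manifold as the zero set of

$$
h(X):=I_p-(X^\top X)^{-1},\qquad X\in\mathbb R_*^{n\times p}.
$$

With this choice, the Newton–Schulz update solves the linearized constraint exactly.

**Lemma 3.1 (Newton–Schulz as a Newton step).** *For all $X\in\mathbb R_*^{n\times p}$,*

$$
\ker \mathrm Dh(X)=\mathrm T_X\qquad\text{and}\qquad h(X)+\mathrm Dh(X)[N(X)]=0 .
$$

*Proof.* We have $\mathrm Dh(X)[V]=Q_X(X^\top V+V^\top X)Q_X$, which gives the kernel. For $V=N(X)$, the middle factor equals $X^\top X-(X^\top X)^2$. Hence $\mathrm Dh(X)[N(X)]=Q_X-I_p=-h(X)$. ∎

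### 3.2. The tangent component

Define

$$
F(X):=\big(2\Omega(X),\,h(X)\big),\qquad \mathcal P_X(W,S):=(WX,\,S),
$$

where $W\in\mathbb R^{n\times n}$ and $S\in\mathbb R^{p\times p}$. System (1.2) reads $\mathcal P_XF(Y)=0$, and its Jacobian at $Y=X$ is

$$
\mathcal L(X)[V]:=\mathcal P_X\,\mathrm DF(X)[V]=\big(2\,\mathrm D\Omega(X)[V]X,\ \mathrm Dh(X)[V]\big).
$$

By Lemma 3.1,

$$
\mathcal L(X)[V]=(\mathcal A_{\mathrm T}(X)[V],\,0)\qquad\text{for all }V\in\mathrm T_X.
\tag{3.1}
$$

The same lemma and the definition of $b$ give $\mathcal P_XF(X)+\mathcal L(X)[N(X)]=(-b(X),0)$. Adding (3.1), we obtain

$$
\mathcal P_XF(X)+\mathcal L(X)[T+N(X)]=\big(\mathcal A_{\mathrm T}(X)[T]-b(X),\,0\big)\qquad\text{for all }T\in\mathrm T_X.
\tag{3.2}
$$

Thus $T$ solves (2.3) if and only if $T+N(X)$ is a Newton step for (1.2).

## 4. Local convergence

We first treat SOL with exact solves, and then deduce the results for its variants.

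### 4.1. Local quadratic convergence of the SOL method

**Assumption 4.1 (nondegenerate stationary point).** The point $X_\star\in\mathrm{St}(p,n)$ is stationary, $\operatorname{Hess}f(X_\star)$ is nonsingular on $\mathrm T_{X_\star}$, and $\nabla^2f$ is Lipschitz continuous in a neighborhood of $X_\star$.

This is implied by Assumptions 5.2 and 5.3 of [10], in which $X_\star$ is a local minimizer with positive definite Riemannian Hessian.

**Theorem 4.2 (quadratic convergence).** *Under Assumption 4.1, there exist $\bar\delta>0$ and $C>0$ with the following property. For every $X_0\in B_{\bar\delta}(X_\star)$, equation (2.3) has a unique solution at each iterate of (2.2), and the iterates stay in $\mathrm{St}(p,n)^\varepsilon$, converge to $X_\star$, and satisfy*

$$
\|X_{k+1}-X_\star\|_{\mathrm F}\le C\,\|X_k-X_\star\|_{\mathrm F}^2\qquad\text{for all }k\ge0 .
$$

*Proof.* Suppose that $\mathcal L(X_\star)[V]=0$. The second component shows that $V\in\mathrm T_{X_\star}$, by Lemma 3.1. The first component then reads $\operatorname{Hess}f(X_\star)[V]=0$, by (2.5), so $V=0$. Thus $\mathcal L(X_\star)$ is injective. Since $\mathcal L$ is continuous, there are $\mu>0$ and a ball $B_\delta(X_\star)\subset\mathrm{St}(p,n)^\varepsilon$ on which

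$$
\|\mathcal L(X)[V]\|_{\mathrm F}\ge\mu\|V\|_{\mathrm F}\qquad\text{for all }V\in\mathbb R^{n\times p}.
\tag{4.1}
$$

After decreasing $\delta$, the derivative $\mathrm DF$ is Lipschitz continuous on this ball, with some constant $L>0$. Indeed, $h$ is smooth, and (2.1) is a sum of products of the locally Lipschitz maps $X$, $\nabla f(X)$, and $\nabla^2f(X)$.

Let $X\in B_\delta(X_\star)$. By (3.1) and (4.1), the operator $\mathcal A_{\mathrm T}(X):\mathrm T_X\to\mathrm T_X$ is injective, so (2.3) has a unique solution.

For any $T\in\mathrm T_X$, put $X_+:=X+T+N(X)$ and $r:=\mathcal A_{\mathrm T}(X)[T]-b(X)$. Since $F(X_\star)=0$ by (2.5), identity (3.2) gives

$$
\mathcal L(X)[X_+-X_\star]=\mathcal P_X\big(F(X_\star)-F(X)-\mathrm DF(X)[X_\star-X]\big)+(r,0).
\tag{4.2}
$$

The Taylor remainder in parentheses has norm at most $\frac L2\|X-X_\star\|_{\mathrm F}^2$, and $\|\mathcal P_X\|\le\max\{1,\|X\|_2\}\le2$. It follows from (4.1) that

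$$
\mu\,\|X_+-X_\star\|_{\mathrm F}\le L\,\|X-X_\star\|_{\mathrm F}^2+\|r\|_{\mathrm F}.
\tag{4.3}
$$

For SOL we have $r=0$. Take $C:=L/\mu$ and $\bar\delta:=\min\{\delta,1/(2C)\}$. Each step from a point of $B_{\bar\delta}(X_\star)$ then satisfies the stated bound and at least halves the distance to $X_\star$. The theorem follows by induction. ∎

**Remark 4.3 (an explicit constant).** The proof in [10] also produces an explicit constant, and one can be read off from (4.2) as well. Let $L_1$ and $L_2$ be Lipschitz constants of $\nabla f$ and $\nabla^2f$ on $B_\delta(X_\star)$. Put $\Delta:=X-X_\star$ and $E:=X^\top X-I_p$. Since $X^\top\Delta+\Delta^\top X=E+\Delta^\top\Delta$ and $h(X)=Q_X(E+E^2)Q_X$, the two components of the Taylor remainder are

$$
2\,\mathrm{skew}\Big(\big(\nabla f(X_\star)-\nabla f(X)+\nabla^2f(X)[\Delta]\big)X_\star^\top+\nabla^2f(X)[\Delta]\Delta^\top\Big)
\quad\text{and}\quad
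Q_X(\Delta^\top\Delta-E^2)Q_X .
$$

Moreover, $\|E\|_{\mathrm F}=\|X^\top\Delta+\Delta^\top X_\star\|_{\mathrm F}\le(1+\sqrt2)\|\Delta\|_{\mathrm F}$. One may therefore take

$$
C=\frac1\mu\Big(\sqrt{1+\varepsilon}\,(2L_1+L_2)+\frac7{(1-\varepsilon)^2}\Big).
$$

### 4.2. SOL-sym and the inexact variants

SOL-sym replaces $\mathcal A_{\mathrm T}(X)$ in (2.3) with $\operatorname{Hess}f(X)$. Let $\mathcal H(X)$ denote either of these operators. Given $\zeta_{\max}\in(0,1)$ and $\theta>0$, the inexact methods of [10] accept any $T\in\mathrm T_X$ such that

$$
\|\mathcal H(X)[T]-b(X)\|_{\mathrm F}\le\min\{\zeta_{\max},\|b(X)\|_{\mathrm F}^\theta\}\,\|b(X)\|_{\mathrm F}.
\tag{4.4}
$$

Since (4.3) holds for every tangent vector $T$, it only remains to bound $r$.

**Corollary 4.4 (superlinear convergence).** *Under Assumption 4.1, $\mathcal H(X)$ is invertible on $\mathrm T_X$ for all $X$ near $X_\star$. If $X_0$ is sufficiently close to $X_\star$, then every sequence (2.2) whose tangent components satisfy (4.4) stays in $\mathrm{St}(p,n)^\varepsilon$ and converges to $X_\star$ with order at least $\min\{2,1+\theta\}$. In particular, SOL-sym with exact solves converges quadratically.*

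*Proof.* Write $e:=\|X-X_\star\|_{\mathrm F}$. The constants implied below are independent of $X$ near $X_\star$ and of the choice of $T$.

The maps $\Omega$ and $N$ are $C^1$ and vanish at $X_\star$, so $\Omega(X)$, $N(X)$, and $b(X)$ are $O(e)$. By (2.4), $\|\mathcal H(X)-\mathcal A_{\mathrm T}(X)\|=O(e)$. Together with (3.1) and (4.1), this gives $\|\mathcal H(X)[V]\|_{\mathrm F}\ge\frac\mu2\|V\|_{\mathrm F}$ on $\mathrm T_X$ for small $e$. Hence $\mathcal H(X)$ is invertible, and (4.4) implies $\|T\|_{\mathrm F}\le\frac4\mu\|b(X)\|_{\mathrm F}=O(e)$. Consequently,

$$
r=\big(\mathcal H(X)[T]-b(X)\big)+\big(\mathcal A_{\mathrm T}(X)-\mathcal H(X)\big)[T]=O(e^{1+\theta}+e^2).
$$

Now (4.3) gives $\|X_+-X_\star\|_{\mathrm F}=O(e^{\min\{2,1+\theta\}})$. This is at most $e/2$ on a sufficiently small ball, and induction applies as before. The last claim follows because an exact solution satisfies (4.4) with $\theta=1$. ∎

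## 5. Conclusions and perspectives

Each SOL update is an exact Newton step for (1.2), and the local convergence of SOL, SOL-sym, and their inexact variants follows from the single identity (4.2). When $p=n$, the map $\mathcal P_X$ is invertible, so SOL is the classical Newton method for the fixed system $F(X)=0$.

The results here are local. It would be interesting to know whether damping strategies for Newton's method, applied to (1.2), lead to a globally convergent version of SOL.
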